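# A Sharp Threshold for Approximating Partially Orthogonal Non-negative Matrix Factorization in $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix factorization (NMF) approximates a non-negative matrix $M$ by a product $AW$ of non-negative matrices with inner dimension $k$. In general it has no finite approximation ratio unless P = NP, but Charikar and Hu obtained a constant ratio when the rows of $W$ are orthogonal. We determine how much of this orthogonality is needed when the error is measured in the entrywise $\ell_1$ norm. Call $W$ *$p$-anchored* if each row has at least a $p$ fraction of its mass in columns that no other row uses. For $p>1/2$, we give a deterministic polynomial-time algorithm that finds an NMF of inner dimension $k$, not necessarily $p$-anchored, whose error is within a factor $O((2p-1)^{-3})$ of the best $p$-anchored one. For $p\le 1/2$, achieving any constant factor is NP-hard. With inner dimension $O(k/p)$, a ratio depending only on $p$ is possible for every $p>0$. This last result also holds for the Frobenius norm, under an $\ell_2$ form of the anchor condition and given exact semidefinite programming. Finally, relaxing orthogonality to any fixed angle below $\pi/2$ makes every finite ratio NP-hard, in every norm.

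## 1 Introduction

Non-negative matrix factorization explains the columns of a data matrix $M\in\mathbb R_{\ge0}^{m\times n}$ as mixtures of a few non-negative components. It asks for $A\in\mathbb R_{\ge0}^{m\times k}$ and $W\in\mathbb R_{\ge0}^{k\times n}$ with $M\approx AW$. Deciding whether the error can be zero is NP-hard (Vavasis, 2010). A multiplicative guarantee is therefore only possible against a restricted class of factorizations.

Charikar and Hu (2021) found such a class. On an arbitrary input, they compete within a constant factor, in squared Frobenius error, with the best factorization in which $W$ has orthogonal rows. Orthogonal non-negative rows have disjoint supports, so this class contains no mixtures: each column of $AW$ uses a single component. They asked about other error measures, and about weakening orthogonality to a lower bound on angles.

*Separable* factorizations (Donoho and Stodden, 2003; Arora et al., 2016) lie at the other extreme. They allow arbitrary mixtures, provided that each component appears alone in some column. The standard guarantees for them bound the noise in every column in terms of a condition number. In this paper we interpolate between the two classes and find the point at which constant-factor approximation in $\ell_1$ stops being possible.

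**Our Results.** A column of $W$ is an *anchor* if it has exactly one non-zero entry. Let $W^\circ$ be $W$ with all other columns set to zero. We call $W$ *$p$-anchored* if each row sum of $W^\circ$ is at least $p$ times the corresponding row sum of $W$. Thus $p=1$ means orthogonal rows, and $p\to0$ gives separability. Throughout, $p\in(0,1]$ is rational. Write $\|X\|_1=\sum_{i,j}|X_{ij}|$ and
$$\mathrm{OPT}_p=\inf\{\|M-AW\|_1:\ A\in\mathbb R_{\ge0}^{m\times k},\ W\in\mathbb R_{\ge0}^{k\times n}\text{ is $p$-anchored}\}.$$
A *$C$-approximation* returns a non-negative factorization of inner dimension at most $k$ and error at most $C\cdot\mathrm{OPT}_p$. The anchor condition restricts only the benchmark. It is not imposed on the output, and nothing is assumed about $M$ beyond non-negativity.

Our main result is that, unless P = NP, a polynomial-time constant-factor approximation exists **if and only if $p>1/2$**. Above the threshold we achieve ratio $O((2p-1)^{-3})$, with $A$ consisting of columns of $M$ (Theorem 4). At and below the threshold every constant ratio is NP-hard, whatever non-negative factors the algorithm outputs. Above it, the ratio must be $\Omega((2p-1)^{-1})$ (Theorem 9).

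A larger inner dimension removes the threshold. For every $p$, choosing $O(k/p)$ columns gives ratio $O(p^{-2})$ in $\ell_1$. It gives ratio $O(p^{-3})$ in squared Frobenius error against factorizations with $W^\circ W^{\circ\mathsf T}\succeq pWW^{\mathsf T}$, using an exactly solved semidefinite program (Theorem 12).

We also answer the angle question of Charikar and Hu negatively. For every fixed angle below $\pi/2$, even detecting zero error is NP-hard (Theorem 13).

**Origin of the Threshold.** Put $\beta=1/p-1$. In a $p$-anchored factorization, a unit of anchor mass supports at most $\beta$ units of mass in mixed columns. An algorithm that discards a column rewrites it in terms of others, which may have been discarded too. Errors then travel along chains of substitutions, and their total behaves like $1+\beta+\beta^2+\cdots$. This series converges exactly when $p>1/2$.

**Connection to Topic Models.** If the rows of $M$ are documents and the columns are words, then the normalized rows of $W$ are topics, and $\ell_1$ error corresponds to total variation distance. The $p$-separable topic matrices of Arora, Ge and Moitra (2012) give each topic one anchor word of probability at least $p$. Being $p$-anchored is weaker, since this probability may be spread over any number of anchor words.

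**Open Questions.** We prove the threshold only for $\ell_1$ error. We do not know for which $p<1$ the Frobenius problem has a constant-factor approximation with inner dimension exactly $k$. Near the threshold, the right power of $1/(2p-1)$ is also open; it lies between $1$ and $3$.

**Related Work.** Robust algorithms for separable NMF were given by Arora et al. (2016), Bittorf et al. (2012) and Gillis and Luce (2014). Kumar and Sindhwani (2013) studied the $\ell_1$ loss. Bhattacharyya and Kannan (2020) exploit having many nearly pure points per component, under separation and spectral noise assumptions. Without sign constraints, Song, Woodruff and Zhong (2017) approximate the best rank-$k$ matrix in $\ell_1$ within $\mathrm{poly}(k)\log n$. We know of no earlier polynomial-time constant ratio, for arbitrary inputs and arbitrary $k$, at any $p<1$.

Our linear program combines the self-dictionary program of Bittorf et al. with the $k$-median relaxation and adds a load constraint. The filtering step adapts Lin and Vitter (1992) and Charikar et al. (2002). We round using the roots of a random spanning forest (Wilson, 1996); the spectral description of the number of roots appears in Avena and Gaudillière (2018). The hard instances use acyclic graphs in which large vertex sets contain long paths, in the spirit of Erdős, Graham and Szemerédi (1975). Theorem 13 uses the link between bicliques and rank-one underapproximation (Gillis and Glineur, 2010).

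## 2 Filtering

Our algorithms share one clustering subroutine. Fix $q\in\{1,2\}$ and points $x_1,\dots,x_n$ with weights $\lambda_i>0$, and let $d_{ij}=\|x_i-x_j\|_q^q$. Let $P$ be a non-negative matrix with row sums at most $1$, and let $y$ satisfy $P_{ij}\le y_j$ for all $i,j$. Given $\theta>0$, define
$$D=\sum_{i,j}\lambda_iP_{ij}d_{ij},\qquad \rho_i=\frac1\theta\sum_jP_{ij}d_{ij},\qquad N_i=\{j:d_{ij}\le\min(\rho_i,\rho_j)\}.$$
Markov's inequality gives
$$\sum_{j:\,d_{ij}>\rho_i}P_{ij}\le\theta.\tag{1}$$

**Lemma 1.** *For any $\tau>0$, one can find in polynomial time disjoint sets $B\subseteq[n]$, called bundles, with centers $c(B)\in B$, such that*

*(a) $\sum_{j\in B}y_j\ge\tau$ for every bundle;*

*(b) $\sum_B\sum_{i\in B}\lambda_id_{i,c(B)}\le2^qD/\theta$;*

*(c) $\sum_{j\in N_i}P_{ij}<\tau$ for every $i$ outside the bundles.*

*Proof.* Call $i$ rich if $\sum_{j\in N_i}P_{ij}\ge\tau$. Scan the rich points in non-decreasing order of $\rho_i$. If $N_i$ is disjoint from the bundles chosen so far, make it a bundle with center $i$. This gives (a).

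After the scan, each rich point $i$ outside the bundles has $N_i\cap N_c\ne\emptyset$ for a center $c$ with $\rho_c\le\rho_i$. Add $i$ to that bundle. This gives (c).

An original member $i\in N_c$ has $d_{ic}\le\rho_i$. An added member has $d_{ic}\le2^q\rho_i$ by the triangle inequality. Since $\sum_i\lambda_i\rho_i=D/\theta$, (b) follows. ∎

## 3 Anchor Mass Above One Half

We use two standard tools.

**Laplacians.** Call a square matrix a *Laplacian* if its off-diagonal entries are non-positive and its row sums are non-negative. It need not be symmetric. Its principal submatrices are also Laplacians.

**Fact 2** (see Berman and Plemmons, 1994). *A Laplacian has a non-negative determinant and an entrywise non-negative adjugate. It is invertible if all its column sums are positive.*

For any square $L$ and diagonal $K$, multilinearity gives
$$\det(L+K)=\sum_S\det(L_{UU})\prod_{v\in S}K_{vv},\tag{2}$$
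where $U$ is the complement of $S$.

**Small Deviations.** The second tool turns a bound on a mean into a bound that holds with constant probability.

**Fact 3** (Feige, 2006). *If $X$ is a sum of independent non-negative random variables, each of mean at most $1$, then $\Pr[X<\mathbb EX+\delta]\ge\min\{\delta/(1+\delta),1/13\}$ for all $\delta>0$.*

### 3.1 Intuition

A linear program expresses each normalized column approximately as an average of other columns. Reading the coefficients as transition rates gives a random walk whose position is nearly a martingale. Once we select some columns, we can stop the walk when it reaches one of them. The stopping distribution expresses every column in terms of the selected ones, and the error is controlled by how long the walk runs.

The load constraint limits the flow into each column, and so tells us at what rate the walk must be stopped there. A random spanning forest converts these rates into a set of stopping points without increasing the expected error bound. When $p>1/2$, the expected size of this set is at most $k$.

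### 3.2 Algorithm

Discard the zero columns of $M$. For the remaining columns $m_i$, let $\lambda_i=\|m_i\|_1$, $x_i=m_i/\lambda_i$ and $d_{ij}=\|x_i-x_j\|_1$. Steps 1 and 2 make sense for any $p$, any $0<\theta<p/3$ and any $T\ge1$, with $\tau=p-3\theta$. In this section we take
$$\theta=\frac{2p-1}8,\qquad\tau=\frac12+\theta,\qquad T=1+\frac1{2\theta}.\tag{3}$$

#### Step 1: Solve a Linear Program

The variables are non-negative $n\times n$ matrices $P,G$ and a vector $y$. The matrix $P$ links anchors of the same component, and $G$ links mixed columns to anchors. Write $t_i=\sum_jP_{ij}$ and $g_i=1-\sum_j(P_{ij}+G_{ij})$. The constraints are
$$P_{ij}+G_{ij}\le y_j,\qquad\sum_jy_j\le k,\qquad g_i\ge0,\tag{4}$$
$$\lambda_iP_{ij}=\lambda_jP_{ji},\qquad\sum_i\lambda_iG_{ij}\le\beta\lambda_jt_j.\tag{5}$$
Minimize $D+pE$, where
$$D=\sum_{i,j}\lambda_iP_{ij}d_{ij},\qquad E=\sum_i\lambda_i\Big\|x_i-\sum_j(P_{ij}+G_{ij})x_j\Big\|_1.$$

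#### Step 2: Build a Flow Network

Apply Lemma 1 with $q=1$. From $i$ to $j$, send flow
$$f_{ij}=\lambda_i\big(G_{ij}+TP_{ij}+p^{-1}P_{ij}\mathbf 1[d_{ij}>\rho_j]\big).$$
Also send flow $\lambda_ig_i$ from $i$ to a sink.

The *nodes* are the bundles and the singletons outside them. A node $u$ has weight $\lambda_u=\sum_{i\in u}\lambda_i$. Its position $x_u$ is that of its center, or of its only member. Define a Laplacian on the nodes by
$$L_{uv}=-\sum_{i\in u,\,j\in v}f_{ij}\quad(u\ne v),\qquad L_{uu}=\sum_{i\in u}\Big(\lambda_ig_i+\sum_{j\notin u}f_{ij}\Big).$$
Let $r_u=\sum_vL_{uv}x_v$ and $e_u=\|r_u\|_1$. We view $\lambda$ and $e$ as vectors indexed by nodes.

#### Step 3: Select the Columns

For each bundle $B$, let
$$t_B=\lambda_B^{-1}\sum_{i\in B}\lambda_it_i,\qquad \kappa_B=2\max(t_B,\tau)-1>0.$$
Let $K$ be diagonal, with $K_{BB}=\kappa_B\lambda_B$ on bundles and zero on the other nodes. For a set $S$ of bundles, let $U$ be the set of all nodes outside $S$, and put
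$$w(S)=\det(L_{UU})\prod_{B\in S}K_{BB},\qquad\tilde w(S)=\lambda_U^{\mathsf T}\operatorname{adj}(L_{UU})\,e_U\prod_{B\in S}K_{BB}.$$
Both are non-negative by Fact 2. Find $S$ with $|S|\le k$, $w(S)>0$ and
$$\frac{\tilde w(S)}{w(S)}\le\frac{\sum_{|S'|\le k}\tilde w(S')}{\sum_{|S'|\le k}w(S')}.\tag{6}$$
The analysis shows that the denominator on the right is positive.

Such a set can be found in polynomial time. By (2), the sums of $w$ and $\tilde w$ over sets of size $j$ are the coefficients of $z^j$ and $sz^j$ in $\det(L+se\lambda^{\mathsf T}+zK)$, which we compute by interpolation. To force $B\notin S$, set $K_{BB}=0$. To force $B\in S$, delete its row and column and multiply by $zK_{BB}$. Decide the bundles one at a time. At each decision, some branch has a positive denominator and does not increase the ratio in (6).

Output $A=[m_{c(B)}]_{B\in S}$, together with the $W\ge0$ that minimizes $\|M-AW\|_1$. This $W$ is found by linear programming.

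### 3.3 Analysis

**Theorem 4.** *For $p>1/2$, the algorithm in Section 3.2 runs in deterministic polynomial time. It outputs a matrix $A$ of at most $k$ columns of $M$ and a matrix $W\ge0$ with $\|M-AW\|_1\le O((2p-1)^{-3})\,\mathrm{OPT}_p$.*

The proof uses two lemmas, proved in Appendices A and B.

**Lemma 5.** *For every $p$, the linear program has value at most $8\,\mathrm{OPT}_p$.*

**Lemma 6.** *Let $L'$ be a Laplacian and $K$ a positive diagonal matrix. Draw $S$ with probability proportional to $\det(L'_{VV})\prod_{v\in S}K_{vv}$, where $V$ is the complement of $S$. If $k$ is an integer and*
$$\sum_v\frac{L'_{vv}+K_{vv}}{2L'_{vv}+K_{vv}}\le k,$$
*then $\Pr[|S|\le k]\ge1/13$.*

*Proof of Theorem 4.* All steps use rational arithmetic and take polynomial time. Inequalities (7)–(9) below hold for all the parameters allowed in Steps 1 and 2.

*The error of a set.* Suppose $L_{UU}$ is invertible. For $u\in U$, the definition of $r_u$ gives
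$$x_u=\sum_{B\in S}(-L_{UU}^{-1}L_{US})_{uB}\,x_B+\sum_{v\in U}(L_{UU}^{-1})_{uv}\,r_v.$$
All coefficients are non-negative by Fact 2. Let $\hat x_i$ be the position of the node containing $i$. Replace each $x_i$ by $\hat x_i$, and then drop the second sum. By Lemma 1(b), the columns selected by $S$ achieve
$$\|M-AW\|_1\le2D/\theta+\lambda_U^{\mathsf T}L_{UU}^{-1}e_U.\tag{7}$$

*Net outflow.* Let $h_i=\sum_jP_{ij}\mathbf 1[d_{ij}>\rho_j]$. By (1) and (5), the flows leaving and entering $i$ satisfy
$$\mathrm{out}_i=\lambda_i(1-t_i+Tt_i+h_i/p),\qquad\mathrm{in}_i\le\lambda_i(\beta t_i+Tt_i+\theta/p).$$
Hence $\mathrm{out}_i-\mathrm{in}_i\ge\lambda_i\big(1-(t_i-h_i+\theta)/p\big)$. The column sum of $L$ at a node is the total net outflow of its members. If $i$ is outside the bundles, then (1) and Lemma 1(c) give $t_i-h_i\le\tau+\theta$. Therefore
$$(\mathbf 1^{\mathsf T}L)_i\ge\frac\theta p\lambda_i\ \text{ outside the bundles},\qquad(\mathbf 1^{\mathsf T}L)_B\ge\Big(1-\frac{t_B+\theta}p\Big)\lambda_B.\tag{8}$$

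*Residuals.* We have
$$r_u=\sum_{i\in u}\Big[\lambda_ig_i\hat x_i+\sum_jf_{ij}(\hat x_i-\hat x_j)\Big].$$
With $x$ in place of $\hat x$, the $i$-th bracket equals
$$\lambda_i\Big(x_i-\sum_j(P_{ij}+G_{ij})x_j\Big)+\lambda_i\sum_j\big(T-1+p^{-1}\mathbf 1[d_{ij}>\rho_j]\big)P_{ij}(x_i-x_j).$$
The norms of these vectors sum to at most $E+(T+1/p)D$. Passing to $\hat x$ adds at most $\sum_i(\mathrm{in}_i+\mathrm{out}_i)\|x_i-\hat x_i\|_1$, and $\mathrm{in}_i+\mathrm{out}_i\le(2T+3/p)\lambda_i$. Lemma 1(b) now gives
$$\sum_ue_u=O\big(E+(T+1/p)D/\theta\big).\tag{9}$$

*Average error.* From here on we use (3). Put $t'=\max(t_B,\tau)$. By (8), the column sum of $L+K$ at $B$ is at least
$$\Big(2t'-\frac{t'+\theta}p\Big)\lambda_B=\frac{8\theta t'-\theta}p\lambda_B\ge\theta\lambda_B.$$
Thus $\mathbf 1^{\mathsf T}(L+K)\ge\theta\lambda^{\mathsf T}$, and $L+K$ has a non-negative inverse. Apply (2) to $L+se\lambda^{\mathsf T}$ and compare coefficients of $s$. This gives
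$$\frac{\sum_S\tilde w(S)}{\sum_Sw(S)}=\lambda^{\mathsf T}(L+K)^{-1}e\le\frac1\theta\sum_ue_u.\tag{10}$$

*The number of columns.* Let $\mathcal B$ be the set of bundles and $U_0$ the set of other nodes. By (8), $L_{U_0U_0}$ is invertible. The matrix $\Phi=-L_{U_0U_0}^{-1}L_{U_0\mathcal B}$ is non-negative, and its row sums are at most $1$ because $L\mathbf 1\ge0$. It follows that the Schur complement
$$L'=L_{\mathcal B\mathcal B}+L_{\mathcal BU_0}\Phi$$
is a Laplacian. By the Schur determinant formula, $w$ is proportional to the distribution in Lemma 6 for $L'$.

For a point $j$ that lies in some bundle, set $\Phi_{jB}=\mathbf 1[j\in B]$. Define
$$Y_B=\sum_jy_j\Phi_{jB},\qquad a_B=\frac1{\lambda_B}\sum_{i\in B}\lambda_i\sum_jP_{ij}(1-\Phi_{jB}).$$
Then $\sum_BY_B\le k$, and $Y_B\ge\tau$ by Lemma 1(a). Since $P_{ij}\le y_j$, we have $a_B\ge\max(0,t_B-Y_B)$. Hence
$$\kappa_B\le2Y_B-1+2a_B.$$
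Using $f_{ij}\ge\lambda_i(P_{ij}+G_{ij})+(T-1)\lambda_iP_{ij}$ and (4), we also get
$$L'_{BB}=\sum_{i\in B}\Big(\lambda_ig_i+\sum_jf_{ij}(1-\Phi_{jB})\Big)\ge\lambda_B\big(1-Y_B+(T-1)a_B\big).$$
Suppose $Y_B<1$. Since $2(1-Y_B)\le1\le(2Y_B-1)(T-1)$,
$$(1-Y_B)\kappa_B\le(1-Y_B)(2Y_B-1)+a_B\le(2Y_B-1)\,L'_{BB}/\lambda_B.$$
This rearranges to
$$\frac{L'_{BB}+K_{BB}}{2L'_{BB}+K_{BB}}\le Y_B,$$
which also holds trivially when $Y_B\ge1$. By Lemma 6, the sets of size at most $k$ carry at least a $1/13$ fraction of the total weight $w$.

By (10), the right side of (6) is therefore at most $13\theta^{-1}\sum_ue_u$. The left side of (6) is the last term of (7). Combining (7), (9) and Lemma 5, with $T=O(1/\theta)$, bounds the error by $O(\theta^{-3})\,\mathrm{OPT}_p$. ∎

## 4 Anchor Mass at Most One Half

### 4.1 Intuition

Let $F$ be the weighted adjacency matrix of a directed acyclic graph on $N$ vertices. The matrix $M=(I-F)^{-1}$ records the weights of its paths. If $r$ vertices span no arc, their columns can be rewritten in terms of the others with total error $r$.

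Conversely, suppose the graph has large girth and small arc weights. Then a non-negative rank-one matrix that stays nearly below $M$ can essentially cover only the short paths through one vertex. A factorization of inner dimension $N-r$ must therefore miss the short paths inside some set of $r$ vertices. We arrange that, on a no-instance, every such set contains paths of length $s$ with total weight about $r\beta^s$.

### 4.2 Reduction

Fix a rational $\beta\in[0,1]$ and an integer $t\ge1$, and let $\varepsilon=1/(8t)$. The parameters $R,J,h,d,Q$ below are constants, chosen in this order.

#### Step 1: A Symmetric Instance

The following consequence of Label Cover hardness is proved in Appendix C.

**Lemma 7.** *There is a constant $R$ for which the following problem is NP-hard. The input is a symmetric matrix $\Gamma$ of order $Rn_0$ with entries in $[0,1]$, row sums at most $R$, and a bounded number of non-zeros per row. Distinguish:*

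- ***Yes:*** *some set $\mathcal I$ of $n_0$ indices has $\Gamma_{\mathcal I\mathcal I}=0$ and $\Gamma\mathbf 1_{\mathcal I}\le\mathbf 1$.*
- ***No:*** *every $g\in[0,1]^{Rn_0}$ has $g^{\mathsf T}\Gamma g\ge(1-\varepsilon)\big(2\|g\|_1-(1+\varepsilon)n_0\big)$.*

#### Step 2: Make It Acyclic

Consider the following random move from $z\in[J]^J$. Pick $j\in[J]$ uniformly, increase $z_j$ by one, and resample all later coordinates uniformly. Abort if $z_j$ was already $J$. Let $\Psi$ be the substochastic transition matrix of this move, and put $F_0=\beta\,\Psi\otimes\Gamma$.

Each arc of $F_0$ increases $z$ lexicographically. So the graph is acyclic, and its directed paths have length at most $h=\max(J^J,t)$. Its degrees are bounded, so we can greedily find a proper edge coloring $\chi$ of the underlying undirected graph with a constant number of colors.

#### Step 3: Remove Short Cycles

**Fact 8.** *Fix an even $d\ge4$, the integer $h$, and a number of colors. For some $Q$ there are edge-disjoint $d$-regular graphs on $[Q]$, one per color, whose union has girth greater than $10h$. Their normalized adjacency matrices $H_c$ satisfy $\|H_c-\bar H\|_2\le3/\sqrt d$, where every entry of $\bar H$ is $1/Q$.*

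Indeed, build each graph from $d/2$ independent uniform permutations and let $Q\to\infty$. The spectral bounds hold with probability tending to $1$ (Friedman, 2008). The numbers of short cycles in the union converge to independent Poisson variables (Dumitriu et al., 2013), so they all vanish with probability bounded away from $0$. These graphs have constant size and can be built into the reduction.

Define
$$F\big((v,\omega),(v',\omega')\big)=F_0(v,v')\,H_{\chi(vv')}(\omega,\omega')$$
for arcs $vv'$ of $F_0$, and let all other entries be zero. A cycle in the undirected graph underlying $F$ projects to a closed walk in the union graph on $[Q]$. Consecutive edges of the cycle either have different colors, or lie over the same edge of $F_0$ and lead to different elements of $[Q]$. So the walk is non-backtracking, and the graph of $F$ has girth greater than $10h$.

The matrix $F$ has order $N=Rr$, where $r=J^Jn_0Q$. Its entries are at most $1/d$, and its row and column sums are at most $R$. The reduction outputs
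$$M=(I-F)^{-1}=\sum_{s=0}^hF^s,\qquad k=N-r.$$
There is at most one directed path from $a$ to $b$. If it exists, $M_{ab}$ is its weight, the product of its arc weights; otherwise $M_{ab}=0$. We choose $J$ and then $d$ so that
$$t^2R^{t+1}\Big(\frac2J+\frac3{\sqrt d}\Big)\le\frac14,\qquad\gamma:=\frac{3h(h+1)^2R^{2h}}d\le\frac1{4R}.\tag{11}$$

### 4.3 Analysis

**Theorem 9.** *Assume $\mathrm P\ne\mathrm{NP}$. For $p\le1/2$, there is no polynomial-time $C$-approximation for any constant $C$. For $p>1/2$, there is none with $C<1/(32(2p-1))$.*

Call a directed path *short* if it has at most $t$ arcs. Single vertices count as short paths of weight $1$. The next two lemmas are proved in Appendices D and E.

**Lemma 10.** *On a no-instance, the short paths inside any set $U$ of $r$ vertices have total weight at least $\frac r2\sum_{s=0}^t\beta^s$.*

**Lemma 11.** *Let $Z$ be a non-negative $N\times N$ matrix of rank at most one. There is a vertex $v$ such that the sum of $Z_{ab}$, over the short paths $a\to b$ that avoid $v$, is at most $2\|(Z-M)_+\|_1+\gamma$.*

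*Proof of Theorem 9.* On a yes-instance, let $U=[J]^J\times\mathcal I\times[Q]$ and let $S$ be its complement. Then $|U|=r$, $F_{UU}=0$ and $F\mathbf 1_U\le\beta\mathbf 1$. Let $A$ consist of the columns of $M$ in $S$, and let $W=[\,I\ \ F_{SU}\,]$. This $W$ is $\frac1{1+\beta}$-anchored. Since $M=I+MF$, each column in $U$ has error exactly $1$, and the other columns have none. The total error is $r$.

On a no-instance, let $AW=Z_1+\dots+Z_k$ be any sum of non-negative matrices of rank at most one. Lemma 11 gives a vertex $v_l$ for each $Z_l$. Choose a set $U$ of $r$ vertices that contains no $v_l$. Non-negativity gives $\sum_l(Z_l-M)_+\le(AW-M)_+$ entrywise. Summing $M_{ab}$ over the short paths inside $U$, we get
$$\frac r2\sum_{s=0}^t\beta^s\le\|(M-AW)_+\|_1+\sum_l\big(2\|(Z_l-M)_+\|_1+\gamma\big)\le2\|M-AW\|_1+\frac r4.$$
Hence
$$\|M-AW\|_1\ge\frac r8\sum_{s=0}^t\beta^s.$$

For $p\le1/2$, take $\beta=1$. The gap is $(t+1)/8$, which can be any constant. For $p>1/2$, take $\beta=1/p-1$ and choose $t$ with $\beta^{t+1}\le1/2$. The gap is at least $1/(16(1-\beta))\ge1/(32(2p-1))$. ∎

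## 5 Larger Inner Dimension

Being $p$-anchored is equivalent to having $\|x^{\mathsf T}W^\circ\|_1\ge p\|x^{\mathsf T}W\|_1$ for all $x$. The corresponding condition for the squared Euclidean norm is
$$W^\circ W^{\circ\mathsf T}\succeq p\,WW^{\mathsf T}.$$
Let $\mathrm{OPT}_p^F$ be the infimum of $\|M-AW\|_F^2$ over non-negative factorizations of inner dimension $k$ that satisfy it. At $p=1$ this is the single-factor problem of Charikar and Hu.

**Theorem 12.** *Let $0<p\le1$ and $0<\xi<1$. For each bound below, a polynomial-time algorithm finds a matrix $A$ of at most $k/((1-\xi)p)$ columns of $M$ and a matrix $W\ge0$ satisfying it:*

*(a) $\|M-AW\|_1\le O(\xi^{-2}p^{-2})\,\mathrm{OPT}_p$;*

*(b) $\|M-AW\|_F^2\le O(\xi^{-4}p^{-3})\,\mathrm{OPT}_p^F$.*

*Part (b) assumes real arithmetic and an exact solution of one semidefinite program.*

*Proof of (a).* Run Steps 1 and 2 of Section 3.2 with $\theta=\xi p/3$ and $T=1$, and select every bundle. By Lemma 1(a), there are at most $k/\tau=k/((1-\xi)p)$ bundles. By (8), $\mathbf 1^{\mathsf T}L_{UU}\ge(\xi/3)\lambda_U^{\mathsf T}$. So $L_{UU}$ is invertible, and the last term of (7) is at most $(3/\xi)\sum_ue_u$. Now apply (9) and Lemma 5. ∎

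Part (b) is proved in Appendix F.

## 6 Angle Constraints

Relaxing the angles, by however little, restores the hardness of exact NMF.

**Theorem 13.** *For every fixed $\alpha<\pi/2$, it is NP-hard to distinguish the following cases, given $M$ and $k$.*

- *$M$ has an exact non-negative factorization $AW$ of inner dimension $k$ in which any two columns of $A$, and any two rows of $W$, form an angle of at least $\alpha$.*
- *$M$ has no exact non-negative factorization of inner dimension $k$.*

*Hence the angle-constrained problem has no polynomial-time approximation with a finite ratio, in any norm, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Given $B\in\{0,1\}^{n\times n}$ and $1\le s\le n$, it is NP-hard to decide whether $B$ has an all-ones $s\times s$ submatrix (Garey and Johnson, 1979, problem GT24). Let $k=2n+1$ and
$$C=\begin{pmatrix}I&\mathbf 1&B\\0&1&\mathbf 1^{\mathsf T}\\0&0&I\end{pmatrix},\quad\phi=\begin{pmatrix}\mathbf 1\\-s\\s\mathbf 1\end{pmatrix},\quad\psi=\begin{pmatrix}s\mathbf 1\\-s\\\mathbf 1\end{pmatrix},\quad M_0=\begin{pmatrix}C&C\psi\\\phi^{\mathsf T}C&\phi^{\mathsf T}C\psi\end{pmatrix}.$$
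The matrix $M_0$ is non-negative, because
$$\phi^{\mathsf T}C=(\mathbf 1^{\mathsf T},\,n-s,\,\mathbf 1^{\mathsf T}B),\qquad C\psi=(B\mathbf 1;\,n-s;\,\mathbf 1),\qquad\phi^{\mathsf T}C\psi=\mathbf 1^{\mathsf T}B\mathbf 1+s^2.$$
To obtain $M$, multiply row $i$ of $M_0$ by $\delta^{-i}$ for $i\le k$, and column $j$ by $\delta^j$ for $j\le k+1$. Here $\delta=c_\alpha/n^2$ for a small rational $c_\alpha>0$. This scaling does not affect whether an exact non-negative factorization exists.

Suppose $x$ and $z$ are the indicator vectors of the rows and columns of an all-ones $s\times s$ submatrix. Then $C=A_0W_0$ with
$$A_0=\begin{pmatrix}I&x&0\\0&1&(\mathbf 1-z)^{\mathsf T}\\0&0&I\end{pmatrix},\qquad W_0=\begin{pmatrix}I&\mathbf 1-x&B-xz^{\mathsf T}\\0&1&z^{\mathsf T}\\0&0&I\end{pmatrix}.$$
Append the row $\phi^{\mathsf T}A_0=(\mathbf 1^{\mathsf T},0,sz^{\mathsf T})$ to $A_0$ and the column $W_0\psi=(B\mathbf 1;0;\mathbf 1)$ to $W_0$. This gives a non-negative factorization of $M_0$ with entries at most $n$. After the scaling, the $j$-th column of the left factor is proportional to a vector within $O(n^2\delta)$ of the $j$-th unit vector. The same holds for the $j$-th row of the right factor. For small $c_\alpha$, all the angles are at least $\alpha$.

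Conversely, take a non-negative factorization of $M_0$ with $k$ terms and restrict it to $C=A_0W_0$. A term that is positive on two diagonal entries of $C$ would also be positive below the diagonal. So each term covers exactly one diagonal entry. After reordering and rescaling, $A_0$ and $W_0$ have unit diagonals, and hence $A_0,W_0\le C$ entrywise.

Both matrices are then triangular and invertible, so the appended row and column must be $\phi^{\mathsf T}A_0$ and $W_0\psi$. Write the middle column of $A_0$ as $(x;1;0)$ and the middle row of $W_0$ as $(0,1,z^{\mathsf T})$. Non-negativity of the appended row and column gives $\mathbf 1^{\mathsf T}x\ge s$ and $\mathbf 1^{\mathsf T}z\ge s$. Since $x,z\le\mathbf 1$, both supports have size at least $s$. Since $xz^{\mathsf T}\le B$, these supports index an all-ones submatrix. ∎

## A Proof of Lemma 5

Let $(A,W)$ be a $p$-anchored factorization with error $\eta$. Delete the zero columns of $A$ and the corresponding rows of $W$, and rescale so that each column $a_s$ of $A$ has $\|a_s\|_1=1$. The matrix $W$ remains $p$-anchored. Its column sums $\nu_i$ are the norms of the columns of $AW$, so $\sum_i|\nu_i-\lambda_i|\le\eta$. For now we keep the zero columns of $M$, with $\lambda_i=0$.

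Let $S_s$ be the set of anchors of row $s$, and let $\alpha_s=\sum_{i\in S_s}\lambda_i$. Form $W'$ from $W$ by three changes.

1. Replace the non-zero entry of each anchor $i$ by $\lambda_i$.
2. Scale down each other column with $\nu_i>\lambda_i$ so that it sums to $\lambda_i$.
3. If the non-anchor entries of row $s$ sum to more than $\beta\alpha_s$, scale them down to that sum.

The first two changes move $W$ by at most $\eta$ in $\ell_1$. Before the third, the non-anchor entries of row $s$ sum to at most $\beta\sum_{i\in S_s}\nu_i$, so the third moves it by at most $\beta\eta$. Consequently
$$\|M-AW'\|_1\le(2+\beta)\eta,\qquad\Delta:=\sum_s\sum_{i\in S_s}\|m_i-\lambda_ia_s\|_1\le2\eta.$$
The columns of $W'$ with $\lambda_i=0$ and the rows with $\alpha_s=0$ are zero, and we discard them.

For $j\in S_s$, set $y_j=\lambda_j/\alpha_s$. Set $P_{ij}=y_j$ for $i\in S_s$, and $G_{ij}=W'_{si}y_j/\lambda_i$ for $i$ outside all the anchor sets. All other variables are zero. Column $i$ of $W'$ sums to at most $\lambda_i$, which gives (4). The first constraint in (5) is immediate, and the third change gives the second.

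The triangle inequality gives $D\le2\Delta\le4\eta$. Let $\bar A$ have columns $\bar a_s=\sum_{j\in S_s}y_jx_j$. Then $\sum_s\alpha_s\|\bar a_s-a_s\|_1\le\Delta$, and row $s$ of $W'$ sums to at most $(1+\beta)\alpha_s$. Therefore
$$E=\|M-\bar AW'\|_1\le(2+\beta)\eta+(1+\beta)\Delta\le4\eta/p.$$
So $D+pE\le8\eta$, and we take the infimum over $(A,W)$. ∎

## B Proof of Lemma 6

Put $\delta_v=L'_{vv}/(L'_{vv}+K_{vv})\in[0,1)$. The hypothesis reads $\sum_v1/(1+\delta_v)\le k$.

Let each index $v$ independently draw an arrow. It points to $u\ne v$ with probability $-L'_{vu}/L'_{vv}$, and to a sink with the remaining probability. If $L'_{vv}=0$, it points to the sink. Let $H$ be the $0/1$ matrix of arrows between indices. Then $\det(I-H_{VV})$ is $1$ if $V$ contains no cycle of arrows, and $0$ otherwise. The rows of $H$ are independent, so
$$\det(L'_{VV})=\Pr[V\text{ contains no cycle}]\prod_{v\in V}L'_{vv}.$$
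Thus $V$ can be generated as follows: draw the arrows, include each $v$ independently with probability $\delta_v$, and condition on $V$ containing no cycle.

Now condition also on the arrows. Their cycles are disjoint and have length at least two. An index on no cycle lies in $V$ with probability $\delta_v\ge\delta_v/(1+\delta_v)$. Consider a cycle with parameters $\delta_1\le\dots\le\delta_\ell$ and product $\pi$. For an index $v$ on it,
$$\Pr[v\in V]-\frac{\delta_v}{1+\delta_v}=\frac{\delta_v-\pi}{1-\pi}-\frac{\delta_v}{1+\delta_v}=\frac{\delta_v^2-\pi}{(1-\pi)(1+\delta_v)}.$$
Since $\pi\le\delta_1\delta_2$, the terms with $v\ge3$ are non-negative. The first two terms sum to at least
$$\frac{\delta_2-\delta_1}{1-\pi}\Big(\frac{\delta_2}{1+\delta_2}-\frac{\delta_1}{1+\delta_1}\Big)\ge0.$$
Hence $\mathbb E|V|\ge\sum_v\delta_v/(1+\delta_v)$, which gives $\mathbb E|S|\le k$.

By (2),
$$\mathbb Ez^{|S|}=\frac{\det(L'+zK)}{\det(L'+K)}=\prod_\mu\frac{z+\mu}{1+\mu},$$
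where $\mu$ ranges over the eigenvalues of $K^{-1}L'$. By Gershgorin's theorem, these have non-negative real parts. So each real eigenvalue, and each conjugate pair, contributes a factor with non-negative coefficients. It follows that $|S|$ is distributed as a sum of independent variables with values in $\{0,1,2\}$.

Apply Fact 3 to $|S|/2$ with $\delta=1/2$. This gives $\Pr[|S|<k+1]\ge1/13$. ∎

## C Proof of Lemma 7

A Label Cover instance is a biregular bipartite graph with $n_0$ left vertices. Each edge $uv$ carries a map $\pi_{uv}$ from the left alphabet $[R]$ to the right alphabet. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For each $\sigma>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\sigma$ fraction of the edges. The degrees and alphabet sizes depend only on $\sigma$ (Raz, 1998; Feige, 1998). We take $\Lambda=1+2/\varepsilon$ and $\sigma=\varepsilon/\Lambda^2$.

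Let $u\to v\to u''$ be a two-step random walk from a left vertex $u$. Define
$$\Gamma\big((u,a),(u',a')\big)=(1-\varepsilon)\Pr\big[u''=u',\ \pi_{uv}(a)\ne\pi_{u'v}(a')\big]+\varepsilon\,\mathbf 1[u=u',\,a\ne a'].$$
This matrix is symmetric by biregularity, and its entries, row sums and sparsity are as required. A satisfying labeling $\ell$ gives the set $\mathcal I=\{(u,\ell(u))\}$ for the yes case.

For the no case, let $g_u=\sum_ag(u,a)$. Split $g=g'+g''$, where $g'$ is the part on the vertices with $g_u\le\Lambda$. The second term of $\Gamma$ gives
$$g''^{\mathsf T}\Gamma g''\ge\varepsilon\sum_{u:\,g_u>\Lambda}g_u(g_u-1)\ge2\|g''\|_1.$$
For a right vertex $v$, put $q_v(b)=\mathbb E_{u\sim v}\sum_{a:\,\pi_{uv}(a)=b}g'(u,a)$. The first term of $\Gamma$ gives
$$g'^{\mathsf T}\Gamma g'\ge(1-\varepsilon)\,n_0\,\mathbb E_v\Big[\Big(\sum_bq_v(b)\Big)^2-\sum_bq_v(b)^2\Big].$$
Give each $u$ a random label, choosing $a$ with probability at least $g'(u,a)/\Lambda$. Give each $v$ a label that maximizes $q_v$. Soundness implies $\mathbb E_v\max_bq_v(b)\le\Lambda\sigma$. Since $\sum_bq_v(b)\le\Lambda$, we get $\mathbb E_v\sum_bq_v(b)^2\le\Lambda^2\sigma=\varepsilon$.

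Also, $\mathbb E_v\sum_bq_v(b)=\|g'\|_1/n_0$. Using $x^2\ge2x-1$,
$$g'^{\mathsf T}\Gamma g'\ge(1-\varepsilon)\big(2\|g'\|_1-(1+\varepsilon)n_0\big).$$
The cross terms between $g'$ and $g''$ are non-negative, so adding the two bounds proves the lemma. ∎

## D Proof of Lemma 10

We compare $F$ with a symmetric matrix. On functions of $z\in[J]^J$, let $\Pi_j$ be the orthogonal projection that averages over the coordinates after $j$. Let $C_j$ shift coordinate $j$ cyclically. If the move defining $\Psi$ wraps around instead of aborting, its transition matrix is
$$\Psi^{\mathrm c}=\frac1J\sum_{j=1}^JC_j\Pi_j=\bar\Psi+\frac1J\sum_{j=1}^JC_j(\Pi_j-\Pi_{j-1}),\qquad\bar\Psi:=\frac1J\sum_{j=1}^J\Pi_{j-1}.$$
Here we used $C_j\Pi_{j-1}=\Pi_{j-1}$. The projections $\Pi_j-\Pi_{j-1}$ have mutually orthogonal ranges, and $C_j$ commutes with the $j$-th one. Hence $\|\Psi^{\mathrm c}-\bar\Psi\|_2\le1/J$. In addition, $\Psi^{\mathrm c}-\Psi$ is non-negative, with average row sum $1/J$.

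Let $\bar F=\beta\,\bar\Psi\otimes\Gamma\otimes\bar H$. This matrix is symmetric and non-negative, with row sums at most $R$. The $(v,v')$ block of $F-F_0\otimes\bar H$ has norm at most $3F_0(v,v')/\sqrt d$, so that difference has norm at most $3R/\sqrt d$. Together, these estimates give
$$|a^{\mathsf T}(F-\bar F)b|\le NR\Big(\frac2J+\frac3{\sqrt d}\Big)\qquad\text{for all }a,b\in[-1,1]^N.\tag{12}$$

Fix $j$. For $z\in[J]^J$ and an index $i$ of $\Gamma$, let $g_z(i)$ be the average of $\mathbf 1_U(z',i,\omega)$ over all $\omega$ and all $z'$ that agree with $z$ in the first $j$ coordinates. Then $Q\sum_z\|g_z\|_1=r=QJ^Jn_0$. The no case of Lemma 7 gives
$$\mathbf 1_U^{\mathsf T}(\Pi_j\otimes\Gamma\otimes\bar H)\mathbf 1_U=Q\sum_zg_z^{\mathsf T}\Gamma g_z\ge(1-\varepsilon)^2r.$$
Averaging over $j$ gives $\mathbf 1^{\mathsf T}\bar F_{UU}\mathbf 1\ge\beta(1-\varepsilon)^2r$.

Blakley and Roy (1965) proved that $x^{\mathsf T}X^sx\ge(x^{\mathsf T}Xx)^s$ for every symmetric non-negative matrix $X$ and every non-negative unit vector $x$. So for $0\le s\le t$,
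$$\mathbf 1^{\mathsf T}(\bar F_{UU})^s\mathbf 1\ge r\beta^s(1-\varepsilon)^{2s}\ge\tfrac34r\beta^s.$$
Replace the $s$ factors $\bar F_{UU}$ by $F_{UU}$ one at a time. By (12) and the bounds on row and column sums, each replacement changes the value by at most $NR^s(2/J+3/\sqrt d)$. By (11), the total change over all $s\le t$ is at most $r/4$. The short paths inside $U$ therefore have weight
$$\sum_{s=0}^t\mathbf 1^{\mathsf T}(F_{UU})^s\mathbf 1\ge\frac{3r}4\sum_{s=0}^t\beta^s-\frac r4\ge\frac r2\sum_{s=0}^t\beta^s.\qquad∎$$

## E Proof of Lemma 11

Let $x=\|(Z-M)_+\|_1$, and give the short path $a\to b$ *mass* $Z_{ab}$. Summing over ordered pairs of vertex-disjoint short paths $a\to b$ and $a'\to b'$, define
$$\Theta=\sum Z_{ab}Z_{a'b'}=\sum Z_{ab'}Z_{a'b}.$$
The two sums agree because $Z$ has rank at most one. We first show that
$$\Theta\le2x(x+\gamma).\tag{13}$$
Two disjoint paths in a tree are joined by a unique shortest path, which we call their *bridge*. It has at least one edge, and every path in the tree that meets both of them contains it.

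For each pair in the sum, $M_{ab'}=0$ or $M_{a'b}=0$. Otherwise the four directed paths form a connected subgraph with at most $4h$ edges, which is a tree by the girth bound. The paths $a\to b'$ and $a'\to b$ would then cross the bridge in opposite directions, which is impossible in an acyclic digraph. By symmetry, $\Theta$ is at most twice the contribution of the pairs with $M_{a'b}=0$.

Fix such $(a',b)$, and let $\mathcal K$ be the set of all $(a,b')$ that occur with it. Suppose $(a,b')\in\mathcal K$ has $M_{ab'}>0$. The paths $a\to b$, $a'\to b'$ and $a\to b'$ form a tree. The bridge of the first two lies on $a\to b'$, and also on an undirected path of length at most $3h$ from $b$ to $a'$. By the girth bound, this undirected path depends only on $(a',b)$. So all these paths $a\to b'$ use one of at most $3h$ fixed arcs.

The row and column sums of $M$ are at most $(h+1)R^h$. Hence the directed paths through one arc have total weight at most $(h+1)^2R^{2h}/d$. It follows that $\sum_{\mathcal K}M_{ab'}\le\gamma$, and so $\sum_{\mathcal K}Z_{ab'}\le x+\gamma$. The entries $Z_{a'b}$ with $M_{a'b}=0$ sum to at most $x$. This proves (13).

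Put $\zeta=2x+\gamma$, so that $2\Theta\le\zeta^2$. Call a short path *typical* if the short paths disjoint from it have mass at most $\zeta/2$. By Markov's inequality, the paths that are not typical have mass at most $2\Theta/\zeta\le\zeta$. By the girth bound, every undirected ball of radius $3t$ induces a tree. There are two cases.

*Every two typical paths intersect.* They then lie in one such ball, and by the Helly property for subtrees they share a vertex $v$. (If there are no typical paths, take any $v$.) The short paths that avoid $v$ are not typical, so they have mass at most $\zeta$.

*Two typical paths are disjoint.* The short paths that miss at least one of them have mass at most $\zeta$. If no short path meets both, any $v$ works. Otherwise the two paths, and all short paths that meet both, lie in one such ball. Every short path that meets both then contains their bridge, and we take $v$ on the bridge. ∎

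## F Proof of Theorem 12(b)

Discard the zero columns of $M$, and let $\lambda_i=\|m_i\|_2^2$, $x_i=m_i/\sqrt{\lambda_i}$ and $d_{ij}=\|x_i-x_j\|_2^2$. The variables are entrywise non-negative $n\times n$ matrices $X$ and $Z$, with $Z$ symmetric. Put $P_{ij}=Z_{ij}\sqrt{\lambda_j/\lambda_i}$ and $y_j=Z_{jj}$, and define $D$ as in Section 2. Minimize $D+p\|M-MX\|_F^2$ subject to
$$P_{ij}\le y_j,\qquad\sum_jP_{ij}\le1,\qquad\sum_jy_j\le k,\qquad XX^{\mathsf T}\preceq Z/p.$$
By Schur complements, this is a semidefinite program.

*Its value is at most $24\,\mathrm{OPT}_p^F$.* Let $(A,W)$ be an admissible factorization with squared error $\eta$. After deleting zero terms and rescaling, $A$ has unit columns $a_s$ and the rows of $W^\circ$ have Euclidean norms $\omega_s>0$. With $\Omega=\operatorname{diag}(\omega_s)$, the anchor condition says $\|\Omega^{-1}W\|_2^2\le1/p$.

Let $S_s$ be the set of anchors of row $s$, and let $\alpha_s^2=\sum_{i\in S_s}\lambda_i$. Define $V_{is}=\sqrt{\lambda_i}/\alpha_s$ when $i\in S_s$ and $\alpha_s>0$, and $V_{is}=0$ otherwise. Then $Z=VV^{\mathsf T}$ and $X=V\Omega^{-1}W$, restricted to the non-zero columns of $M$, are feasible.

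For $i\in S_s$ we have $|\sqrt{\lambda_i}-W_{si}|\le\|m_i-W_{si}a_s\|_2$. Therefore
$$\sum_s(\alpha_s-\omega_s)^2\le\eta,\qquad\sum_s\sum_{i\in S_s}\lambda_i\|x_i-a_s\|_2^2\le4\eta.$$
Let $\bar a_s$ be the weighted mean of the points in $S_s$, or $a_s$ if $\alpha_s=0$. Then
$$D=2\sum_s\sum_{i\in S_s}\lambda_i\|x_i-\bar a_s\|_2^2\le8\eta,\qquad\sum_s\alpha_s^2\|\bar a_s-a_s\|_2^2\le4\eta.$$
The columns of $MV$ are $\alpha_s\bar a_s$, so $\|A\Omega-MV\|_F\le3\sqrt\eta$. From
$$M-MX=(M-AW)+(A\Omega-MV)\Omega^{-1}W$$
we get $\|M-MX\|_F\le4\sqrt{\eta/p}$. The objective is thus at most $24\eta$.

*Rounding.* Apply Lemma 1 to an optimal solution, with $q=2$, $\tau=(1-\xi)p$ and $\theta=(\xi p/4)^2$. There are at most $k/\tau$ bundles. Let $U$ be the set of points outside them, and let $\Pi$ be the coordinate projection onto $U$.

Put $H_{ij}=Z_{ij}\mathbf 1[d_{ij}>\rho_i]$ and $Z'_{ij}=Z_{ij}\mathbf 1[j\in N_i]$. Then $Z'$ is symmetric, and $Z\le Z'+H+H^{\mathsf T}$ entrywise. We use the Schur test with the vector $(\sqrt{\lambda_i})_i$. It gives $\|Z\|_2\le1$ from the row sums of $P$, $\|H\|_2\le\sqrt\theta$ from (1), and $\|Z'_{UU}\|_2\le\tau$ from Lemma 1(c). Hence
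$$\|X\|_2^2\le\frac1p,\qquad\|\Pi X\|_2^2\le\frac{\|Z_{UU}\|_2}p\le\frac{\tau+2\sqrt\theta}p=1-\frac\xi2.$$
So $(I-\Pi X)^{-1}=\sum_{s\ge0}(\Pi X)^s$ is non-negative and has norm at most $4/\xi$.

Let $\hat M$ have $i$-th column $\sqrt{\lambda_i}\,x_{c(B)}$ for $i\in B$, and zero for $i\in U$. By Lemma 1(b), the matrix $\Delta=M-M\Pi-\hat M$ satisfies $\|\Delta\|_F^2\le4D/\theta$. We have
$$M(I-\Pi X)=\hat MX+\Delta X+(M-MX).$$
The matrix $\hat MX(I-\Pi X)^{-1}$ has the form $AW$, where $A$ consists of the columns $m_{c(B)}$ and $W\ge0$. Its error is
$$\|M-AW\|_F^2\le\frac{16}{\xi^2}\Big(\frac{\|\Delta\|_F}{\sqrt p}+\|M-MX\|_F\Big)^2=O(\xi^{-4}p^{-3})\,\mathrm{OPT}_p^F.\qquad∎$$
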